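# A SHORT PROOF OF CORRECTED OPTIMALITY CONDITIONS FOR LINEAR 2-D CONTROL SYSTEMS WITH CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

The duality theorems of Dymkov (1997) for stable linear two-dimensional (2-D) systems with mixed cone constraints are re-examined. They are shown to fail without a regularity assumption. A single projection argument proves the abstract and discrete theorems, with corrected signs, under the closedness property used in the original proof. The same argument gives a necessary and sufficient condition for the conclusion of each theorem, including the continuous-discrete one, for which closedness is not enough. A sufficient condition on the coefficients of a discrete system is also obtained.

## 1. Introduction

The state-space theory of 2-D systems grew out of the models of Roesser (1975) and Fornasini and Marchesini (1976); see (Kaczorek, 1985). Quadratic optimization for such systems was studied by Bisiacco and Fornasini (1990). Dymkov (1997) considered linear costs and mixed cone constraints. His main result states that an optimal control is accompanied by an optimal solution of a dual problem, and that the two satisfy complementary slackness at every point. It is given for abstract, continuous-discrete and discrete problems in his Theorems 1, 2 and 3. We call these D1, D2 and D3, and cite his formulae with the same prefix.

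The original proof takes a sum of two cones to be closed, and for D2 it also computes dual cones of analytic functions pointwise. Neither step is valid in general, and Section 4 gives counterexamples to all three statements. We therefore cannot prove them unconditionally. We prove D1 and D3, with corrected signs, under the closedness just mentioned, and we determine exactly when each of the three conclusions holds.

The abstract criteria are known. The closed cone condition goes back to Kretschmer (1961); see (Anderson and Nash, 1987, Theorem 3.10). The necessary and sufficient condition is exactness of a penalty (Gale, 1967; Burke, 1991). Proofs by separation must deal with a possibly vertical hyperplane. Dymkov does this by a case distinction and a limit, following Ter-Krikorov, and a similar limit appears in (Khanh *et al.*, 2026). Other treatments of these or closely related results use conjugate duality (Zălinescu, 2022; Pouchol *et al.*, 2026) or a sequence of penalized problems (Haeser and Santos, 2024).

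Here both criteria follow from one inequality, proved in Lemma 2. We minimize the residuals of stationarity and of complementary slackness together. If the least residual $(h,\tau)$ is not zero, the step $h/(1+\tau)$ improves the given solution. The denominator is at least one, so no degenerate case arises. This adapts the nearest-point proof of the Farkas lemma (Dax, 1997; Kager, 2022). It removes the saddle-point lemma, the homogenization and the calculus of dual cones from the original proof. The saving over a textbook separation proof is smaller: the vertical case disappears, and one argument serves both criteria.

The copy of (Dymkov, 1997) available to us lacks the pages containing (D1)–(D14) and the standing assumptions. The setting of Section 2, including the space $W_E$, is reconstructed from the remaining text. Our negative statements concern the hypotheses that appear in the three theorems and their proofs.

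## 2. Problem Formulation for Continuous-Discrete 2-D Systems

Let $E$ and $V$ be finite-dimensional Hilbert spaces, real or complex. We write $\langle\cdot,\cdot\rangle$ for the real part of an inner product and treat all spaces as real. The dual of a cone $K$ is $K^*=\{\lambda:\langle\lambda,k\rangle\ge0 \text{ for all } k\in K\}$.

Fix $\sigma>0$. Let $W_E$ consist of the functions in $L^2(\mathbb R;E)$ whose Fourier transforms vanish outside $[-\sigma,\sigma]$. They extend to entire functions of exponential type. On $W_E$, point evaluations are continuous, and $d/ds$ has norm at most $\sigma$ and adjoint $-d/ds$.

Given $p,b\in l_2(W_E)$ and $q\in W_E$, we maximize

$$J(u,\varphi)=\sum_{t\in\mathbb Z_+}\int_{\mathbb R}\langle p(t,s),x(t,s)\rangle\,ds+\int_{\mathbb R}\langle q(s),\varphi(s)\rangle\,ds \tag{1}$$

over $u\in l_2(W_V)$ and $\varphi\in W_E$, where

$$x(t+1,s)=Ax(t,s)+D\frac{\partial x(t,s)}{\partial s}+Bu(t,s),\qquad x(0,s)=\varphi(s) \tag{2}$$

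and, for all $t$ and $s$,

$$Px(t,s)+Qu(t,s)-b(t,s)\in K_1,\qquad u(t,s)\in K_2,\qquad \varphi(s)\in K_3 \tag{3}$$

Here $A,D,P:E\to E$ and $B,Q:V\to E$ are linear, and $K_1,K_3\subset E$ and $K_2\subset V$ are nonempty closed convex cones. Put $a=A+D\,d/ds$. We assume the stability condition $\sum_t\|a^t\|<\infty$, which holds if $\|A\|+\sigma\|D\|<1$.

### 2.1. Preliminaries and the Adjoint System

Put $X=l_2(W_V)\times W_E$, $Y=l_2(W_E)$ and $\xi=(u,\varphi)$. By stability, $x\in Y$ depends linearly and boundedly on $\xi$. Hence $T\xi=Px+Qu$ defines a bounded operator, and $J(\xi)=\langle\tilde p,\xi\rangle$ for some $\tilde p\in X$.

For $v\in Y$ the adjoint system is

$$y(t)=a^*y(t+1)+P^*v(t+1)+p(t+1),\qquad \psi=a^*y(0)+P^*v(0)+p(0) \tag{4}$$

Its unique square-summable solution is $y(t)=\sum_{j\ge0}a^{*j}(P^*v+p)(t+1+j)$. The dual problem (D18)–(D20) has the pointwise constraints

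$$v(t,s)\in K_1^*,\qquad -B^*y(t,s)-Q^*v(t,s)\in K_2^*,\qquad -q(s)-\psi(s)\in K_3^* \tag{5}$$

and the objective

$$r(v)=-\langle b,v\rangle\to\min \tag{6}$$

**Lemma 1.** *For every $v\in Y$ we have $\tilde p+T^*v=(B^*y+Q^*v,\ q+\psi)$.*

*Proof.* Write $y(-1)=\psi$. By (4) and (2),

$$\langle p+P^*v,x\rangle=\sum_{t\ge0}\langle y(t-1)-a^*y(t),x(t)\rangle=\langle\psi,\varphi\rangle+\langle y,Bu\rangle$$

Add $\langle Q^*v,u\rangle+\langle q,\varphi\rangle$ to both sides. The left side becomes $\langle\tilde p+T^*v,\xi\rangle$. ∎

### 2.2. Duality in Hilbert Spaces

In this subsection $X$ and $Y$ are arbitrary real Hilbert spaces, $T:X\to Y$ is bounded and linear, and $\mathcal K_0\subset X$, $\mathcal K_1\subset Y$ are nonempty closed convex cones. Consider the problems

$$\langle\tilde p,\xi\rangle\to\max,\qquad T\xi-b\in\mathcal K_1,\quad \xi\in\mathcal K_0 \tag{7}$$

$$-\langle b,\eta\rangle\to\min,\qquad -\tilde p-T^*\eta\in\mathcal K_0^*,\quad \eta\in\mathcal K_1^* \tag{8}$$

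For all $\xi$ and $\eta$,

$$-\langle b,\eta\rangle-\langle\tilde p,\xi\rangle=\langle\eta,T\xi-b\rangle+\langle-\tilde p-T^*\eta,\xi\rangle \tag{9}$$

For admissible elements both terms on the right are nonnegative. Call an admissible $\eta^0$ a *multiplier* for an admissible $\xi^0$ if $-\langle b,\eta^0\rangle=\langle\tilde p,\xi^0\rangle$. By (9), both elements are then optimal and both terms on the right vanish. These are the complementary slackness conditions.

**Remark 1.** The signs in (8) agree with (D18)–(D20). The proof of D1 has $\tilde p-T^*\eta\in\mathcal K_0^*$ instead. This must be corrected: with $T=b=-1$, $\tilde p=1$ and $\mathcal K_0=\mathcal K_1=\mathbb R_+$, it would give the primal value $1$ and the dual value $0$.

We use two standard facts about Hilbert spaces (Balakrishnan, 1976):

- A nonempty closed convex set has an element $e$ of least norm, and $\langle e,f\rangle\ge\|e\|^2$ for every $f$ in the set.
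- A bounded closed convex set is weakly compact.

The first fact gives, for a nonempty closed convex cone $\mathcal K$ and $N\ge0$, the familiar formula

$$\min\{\langle\lambda,w\rangle:\lambda\in\mathcal K^*,\ \|\lambda\|\le N\}=-N\operatorname{dist}(w,\mathcal K) \tag{10}$$

Indeed, let $e$ have least norm in $\mathcal K-w$. Since $w+e\in\mathcal K$, every $\lambda$ in (10) satisfies $\langle\lambda,w\rangle\ge-N\|e\|$. The inequality $\langle e,k-w\rangle\ge\|e\|^2$ for all $k\in\mathcal K$ gives $e\in\mathcal K^*$ and $\langle e,w\rangle\le-\|e\|^2$. So the bound is attained at $Ne/\|e\|$, or at $0$ if $e=0$. In particular, $\mathcal K^{**}=\mathcal K$.

Now put

$$\mathcal K=\mathcal K_1\times\mathcal K_0,\qquad M\xi=(T\xi,\xi),\qquad z(\xi)=M\xi-(b,0),\qquad L(\xi,\lambda)=\langle\tilde p,\xi\rangle+\langle\lambda,z(\xi)\rangle$$

Thus $M^*(\eta,\mu)=T^*\eta+\mu$, and $\xi$ is admissible exactly when $z(\xi)\in\mathcal K$.

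**Lemma 2.** *Let $\xi^0$ be admissible, $z^0=z(\xi^0)$, and let $\Lambda\subset\mathcal K^*$ be nonempty and convex. Suppose that*

$$\inf_{\lambda\in\Lambda}L(\xi,\lambda)\le\langle\tilde p,\xi^0\rangle\quad\text{for all }\xi\in X \tag{11}$$

*Then zero belongs to the closure of $S=\{(\tilde p+M^*\lambda,\ \langle\lambda,z^0\rangle):\lambda\in\Lambda\}$.*

*Proof.* The set $S$ is convex and lies in $X\times\mathbb R_+$. Let $(h,\tau)$ have least norm in its closure, and put $\xi=\xi^0+h/(1+\tau)$. For every $\lambda\in\Lambda$,

$$(1+\tau)\big[L(\xi,\lambda)-\langle\tilde p,\xi^0\rangle\big]=\big[\langle\tilde p+M^*\lambda,h\rangle+\tau\langle\lambda,z^0\rangle\big]+\langle\lambda,z^0\rangle\ \ge\ \|h\|^2+\tau^2$$

By (11), $h=0$ and $\tau=0$. ∎

**Theorem 1.** *Let $\xi^0$ be admissible for (7).*

*(i) If $\xi^0$ is optimal and the cone*

$$\mathcal C=\{(T^*\eta+\mu,\ \rho-\langle b,\eta\rangle):\eta\in\mathcal K_1^*,\ \mu\in\mathcal K_0^*,\ \rho\ge0\} \tag{12}$$

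*is closed, then $\xi^0$ has a multiplier.*

*(ii) Whether or not $\mathcal C$ is closed, $\xi^0$ has a multiplier if and only if, for some $N\ge0$,*

$$\langle\tilde p,\xi\rangle\le\langle\tilde p,\xi^0\rangle+N\operatorname{dist}(z(\xi),\mathcal K)\quad\text{for all }\xi\in X \tag{13}$$

*Proof.* (i) Take $\Lambda=\mathcal K^*$. For admissible $\xi$, (11) follows by choosing $\lambda=0$. For other $\xi$ the infimum is $-\infty$ by (10). Lemma 2 gives $\lambda_n=(\eta_n,\mu_n)\in\mathcal K^*$ with $M^*\lambda_n\to-\tilde p$ and $\langle\lambda_n,z^0\rangle\to0$. Then

$$-\langle b,\eta_n\rangle=\langle\lambda_n,z^0\rangle-\langle M^*\lambda_n,\xi^0\rangle\to\langle\tilde p,\xi^0\rangle$$

Since $\mathcal C$ is closed, it contains $(-\tilde p,\langle\tilde p,\xi^0\rangle)$. That is, some admissible $\eta^0$ satisfies $-\langle b,\eta^0\rangle\le\langle\tilde p,\xi^0\rangle$. Equality follows from (9).

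(ii) Take $\Lambda=\{\lambda\in\mathcal K^*:\|\lambda\|\le N\}$. By (10), condition (13) is (11). The set $S$ is now weakly compact, hence closed, so it contains zero. Thus some $\lambda^0=(\eta^0,-\tilde p-T^*\eta^0)\in\mathcal K^*$ is orthogonal to $z^0$, and $\eta^0$ is a multiplier by (9).

Conversely, given a multiplier $\eta^0$, define $\lambda^0$ by the same formula. By (9) and (10),

$$\langle\tilde p,\xi^0-\xi\rangle=\langle\lambda^0,z(\xi)\rangle\ge-\|\lambda^0\|\operatorname{dist}(z(\xi),\mathcal K)$$

which is (13). ∎

Theorem D1 starts from the dual problem, and follows by symmetry.

**Corollary 1.** *Let $\eta^0$ be optimal for (8), and suppose that the cone*

$$\mathcal C'=\{(k-T\xi,\ \rho-\langle\tilde p,\xi\rangle):\xi\in\mathcal K_0,\ k\in\mathcal K_1,\ \rho\ge0\}$$

*is closed. Then (7) has an optimal solution, the two optimal values coincide, and complementary slackness holds. Without closedness, this conclusion holds if and only if, for some $N\ge0$ and all $\eta\in Y$,*

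$$\langle b,\eta-\eta^0\rangle\le N\operatorname{dist}\big((-\tilde p-T^*\eta,\eta),\ \mathcal K_0^*\times\mathcal K_1^*\big)$$

*Proof.* Apply Theorem 1 with $(-T^*,\tilde p,b,\mathcal K_1^*,\mathcal K_0^*)$ in place of $(T,b,\tilde p,\mathcal K_0,\mathcal K_1)$. This interchanges (7) and (8) and turns $\mathcal C$ into $\mathcal C'$. ∎

**Remark 2.** After the sign correction, $\mathcal C'$ is the real form of the cone $Q_0+Q_1$ that the proof of D1 takes to be closed. Thus the hypothesis of Corollary 1 is one on which that proof already depends.

**Remark 3.** The sequence $\lambda_n$ in the proof of (i) exists for every optimal $\xi^0$, with no closedness assumption. This is a sequential multiplier rule of the kind found by Thibault (1997) and Jeyakumar *et al.* (2003). It also covers the Slater condition. If $\bar\xi\in\mathcal K_0$ and $\mathcal K_1$ contains the ball of radius $\varepsilon>0$ about $T\bar\xi-b$, then

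$$\varepsilon\|\eta_n\|\le\langle\lambda_n,z(\bar\xi)\rangle=\langle\lambda_n,z^0\rangle+\langle M^*\lambda_n,\bar\xi-\xi^0\rangle$$

So $\eta_n$ and $\mu_n=M^*\lambda_n-T^*\eta_n$ are bounded, and a weak cluster point of $\lambda_n$ gives a multiplier.

### 2.3. The Main Result for Continuous-Discrete 2-D Systems

We return to (1)–(3). This is problem (7), where $\mathcal K$ consists of the triples of functions in $Y\times X$ with values in $K_1$, $K_2$, $K_3$, respectively. Define $\mathcal K^+$ in the same way from $K_1^*$, $K_2^*$, $K_3^*$. Both cones are closed, and $\mathcal K^+\subset\mathcal K^*$.

By Lemma 1, the constraints (5) say that $(v,-\tilde p-T^*v)\in\mathcal K^+$. Problem (8) only requires this element to lie in $\mathcal K^*$, which can be larger (Example 2). To obtain the pointwise dual problem we use

$$\widehat{\mathcal K}=(\mathcal K^+)^*\supset\mathcal K$$

**Theorem 2.** *Let $\xi^0=(u^0,\varphi^0)$ be optimal for (1)–(3), with trajectory $x^0$.*

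*(i) The dual problem (4)–(6) has an optimal solution $v^0$, with adjoint variables $y^0,\psi^0$, such that $J(\xi^0)=r(v^0)$ and, at every $t$ and $s$,*

$$\langle Px^0+Qu^0-b,\ v^0\rangle_E=0,\qquad\langle B^*y^0+Q^*v^0,\ u^0\rangle_V=0,\qquad\langle q+\psi^0,\ \varphi^0\rangle_E=0 \tag{14}$$

*if and only if, for some $N\ge0$,*

$$J(\xi)\le J(\xi^0)+N\operatorname{dist}(z(\xi),\widehat{\mathcal K})\quad\text{for all }\xi\in X \tag{15}$$

*(ii) If $\mathcal C$ is closed, or if (13) holds, then problem (8) has an optimal solution $v^0$ with $J(\xi^0)=r(v^0)$. The relations (14) then hold after integration in $s$ and, for the first two, summation in $t$.*

*Proof.* Part (ii) is Theorem 1 combined with Lemma 1.

For (i), note that $\widehat{\mathcal K}$ is a product of closed convex cones in $Y$ and $X$, contains $z(\xi^0)$, and has dual cone $\mathcal K^+$. Apply Theorem 1(ii) with $\widehat{\mathcal K}$ in place of $\mathcal K$. It shows that (15) is equivalent to the existence of $v^0$ satisfying (5) with $r(v^0)=J(\xi^0)$. Such a $v^0$ is optimal.

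The three expressions in (14), taken with signs $+,-,-$, are nonnegative and continuous in $s$. By (9), their integrals have total sum zero. Hence they vanish everywhere. ∎

The next lemma gives a test for (13) that involves neither the data $p,q,b$ nor the optimal solution.

**Lemma 3.** *Suppose there is $\kappa\ge0$ such that each $e\in W_E$ admits $w\in W_V$ with $\|w\|\le\kappa\|e\|$ and with $w(s)\in K_2$, $e(s)+Qw(s)\in K_1$ for all $s$. If*

$$\gamma=\|a\|+\kappa\|B\|\|P\|<1$$

*then (13) holds at every optimal $\xi^0$.*

*Proof.* Let $e\in Y$. Starting from $x(0)=0$, choose $w(t)$ for the function $e(t)+Px(t)$ as in the hypothesis, and put $x(t+1)=ax(t)+Bw(t)$. Then

$$\|x(t+1)\|\le\gamma\|x(t)\|+\kappa\|B\|\|e(t)\|$$

so $\|x\|\le\kappa\|B\|\|e\|/(1-\gamma)$. Hence $\zeta=(w,0)$ satisfies

$$\zeta\in\mathcal K_0,\qquad e+T\zeta\in\mathcal K_1,\qquad\|\zeta\|\le c\|e\|$$

with $c=\kappa+\kappa^2\|B\|\|P\|/(1-\gamma)$.

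Given $\xi$, write $z(\xi)=(k_1,k_0)+(e_1,e_0)$, where $(k_1,k_0)\in\mathcal K$ and $\|(e_1,e_0)\|=d=\operatorname{dist}(z(\xi),\mathcal K)$. Construct $\zeta$ for $e=e_1-Te_0$. Since $T(k_0+\zeta)-b=k_1+e+T\zeta$, the element $k_0+\zeta$ is admissible. Its distance from $\xi$ is at most $(1+c+c\|T\|)d$. Optimality of $\xi^0$ gives (13) with $N=\|\tilde p\|(1+c+c\|T\|)$. ∎

## 3. Problem Formulation for Discrete 2-D Systems

Now let $s\in\mathbb Z_+$. Replace $W_E$ and $W_V$ by $l_2(E)$ and $l_2(V)$, and the integrals in (1) by sums. We maximize $J$ subject to (3) on the solutions of

$$x(t+1,s)=Ax(t,s+1)+Dx(t,s)+Bu(t,s),\qquad x(0,s)=\varphi(s) \tag{16}$$

where $\|A\|+\|D\|<1$. This is problem (D21)–(D23), in which our $P,Q$ are called $Q,G$.

### 3.1. Preliminaries and the Adjoint System

Here $(af)(s)=Af(s+1)+Df(s)$, so $\|a\|\le\|A\|+\|D\|<1$. With $y(t,-1)=0$ and $y(-1,s)=\psi(s)$, system (4) becomes

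$$y(t-1,s)=A^*y(t,s-1)+D^*y(t,s)+P^*v(t,s)+p(t,s),\qquad(t,s)\in\mathbb Z_+^2 \tag{17}$$

The dual problem is (5), (6), (17). It is (D33)–(D35) with the signs and the cost brought into agreement with (D18)–(D20). Lemmas 1 and 3 and Theorem 2 hold in this setting with the same proofs.

Testing against functions supported at a single point shows that now $\mathcal K^*=\mathcal K^+$. Therefore $\widehat{\mathcal K}=\mathcal K$, and the pointwise dual problem coincides with (8).

### 3.2. The Main Result for the Discrete Case

**Theorem 3.** *Let $\|A\|+\|D\|<1$, and let $\xi^0$ be optimal for the discrete problem. The dual problem has an optimal solution $v^0$ satisfying $J(\xi^0)=r(v^0)$ and (14) at every $(t,s)\in\mathbb Z_+^2$ if and only if (13) holds for some $N\ge0$. Each of the following is sufficient.*

*(a) The cone $\mathcal C$ is closed.*

*(b) There is $\kappa\ge0$ such that each vector $e\in E$ admits $w\in K_2$ with $e+Qw\in K_1$ and $\|w\|\le\kappa\|e\|$, and*

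$$\|A\|+\|D\|+\kappa\|B\|\|P\|<1 \tag{18}$$

*Proof.* Since $\widehat{\mathcal K}=\mathcal K$, the equivalence is Theorem 2(i). Condition (a) implies (13) by Theorem 1. Condition (b), applied at each $s$, gives the hypotheses of Lemma 3, and hence (13). ∎

## 4. Examples and Concluding Remarks

In both examples $E=V=\mathbb R$. For complex examples, replace each cone $K_j$ by $K_j+iK_j$ and multiply $p,q,b$ by $1+i$. The problem then splits into two copies of the real one.

**Example 1.** We exhibit a duality gap in both settings. In the discrete case take $A=0$, $D=1/2$ and $\beta(s)=2^{-s}$. In the continuous-discrete case take $A=1/2$, $D=0$ and

$$\beta(s)=\frac{\sin^2(\sigma s/2)}{s^2}+\frac{\cos^2(\sigma s/2)}{(s-\pi/\sigma)^2}$$

which is a strictly positive element of $W_{\mathbb R}$. Suppressing $s$, consider

$$x(t+1)=\tfrac12\big(x(t)+u(t)\big),\qquad u(t)-x(t)\ge b(t),\qquad u(t)\ge0,\qquad x(0)=\varphi\ge0$$

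with

$$p(t)=-2^{-t}\beta,\qquad q=\tfrac74\beta,\qquad b(0)=-4\beta,\qquad b(t)=-2^{-t}\beta\quad(t\ge1)$$

For an admissible process, $x(t)\ge0$ and $2(x(t+1)-x(t))\ge b(t)$. Since $x(t)\to0$ at each $s$, summation gives $x(t)\le2^{-t}\beta$ for $t\ge1$. Hence $x(t)+u(t)=2x(t+1)\le2^{-t}\beta$ for all $t\ge0$. The admissible set is therefore bounded, and

$$J\le\tfrac34\langle\beta,\varphi\rangle\le\tfrac34\|\beta\|^2$$

The dual constraints are $0\le v(t)\le-y(t)/2$ and $\psi\le-\frac74\beta$, where

$$y(t)=\tfrac12y(t+1)-v(t+1)-2^{-t-1}\beta,\qquad\psi=\tfrac12y(0)-v(0)-\beta$$

They imply $y(t)\ge y(t+1)-2^{-t-1}\beta$. Summation gives $y(t)\ge-2^{-t}\beta$, so $0\le v(t)\le2^{-t-1}\beta$, and the dual admissible set is bounded too. Moreover, $v(0)\ge\frac34\beta+\frac12y(0)\ge\frac14\beta$, whence

$$r(v)\ge4\langle\beta,v(0)\rangle\ge\|\beta\|^2$$

All the primal and dual inequalities hold strictly at every point for

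$$\varphi=\tfrac12\beta,\qquad u(t)=4^{-t-1}\beta,\qquad x(t)=\big(2^{-t}-\tfrac12\,4^{-t}\big)\beta$$

$$v(t)=\tfrac13\,2^{-t}\beta,\qquad y(t)=-\tfrac89\,2^{-t}\beta,\qquad\psi=-\tfrac{16}9\beta$$

Both admissible sets are thus nonempty and weakly compact, so both optima are attained. The optimal values differ by at least $\|\beta\|^2/4$. By (9), no admissible pair satisfies complementary slackness.

Consequently D1, D2 and D3 fail even when all the cones $K_j$ are half-lines, both admissible sets are bounded, and both problems are strictly feasible at every point. Keeping the printed signs of (D33), (D34) does not help. Here they force $\psi>0$ and also require $\psi\le-q<0$.

In the discrete case one can take $\kappa=1$, and the left side of (18) then equals one. So the strict inequality in (18) cannot be replaced by a weak one.

**Example 2.** Closedness does not suffice for D2. In (1)–(3) let all the operators and $p,b$ be zero. Take $K_1=\mathbb R$, $K_2=K_3=\mathbb R_+$ and

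$$q(s)=-\frac{\sin\sigma s}{\pi s}$$

By Fourier inversion, $J(u,\varphi)=-\varphi(0)$, so $\xi^0=0$ is optimal. The cone $\mathcal C=\mathcal K_0^*\times\mathbb R_+$ is closed, and the Slater condition holds because $\mathcal K_1=Y$. However, $\psi=0$, so (5) requires $\sin(\sigma s)/(\pi s)\ge0$ for all $s$. The pointwise dual problem has no admissible element. Problem (8) has the solution $v^0=0$, as Theorem 2(ii) predicts.

For discrete systems, Theorem 3(b) restores the original conclusion under a finite-dimensional test. For continuous-discrete systems, (15) is exact but may be hard to verify, and Lemma 3 yields only the integrated conditions. A convenient test for (15) in terms of the coefficients is not obtained here.
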